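# The Limits of Best-and-Worst Reflection: Minimax Regret for Eval-Efficient Self-Improving AI

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompt optimizers often show their critic model only the extremes of the evaluation history. TextBO, which is argued to inherit the evaluation efficiency of Bayesian optimization, is implemented with the five best and five worst outcomes. We determine how well any optimizer can do with such feedback. We consider objectives in a Matérn RKHS ball of smoothness $\nu$ on $[0,1]^d$, unit Gaussian noise, and $T$ evaluations. A score is shown only if it enters the $k$ best or $k$ worst so far, or improves one of at most $k$ trajectories. The full-feedback rate for simple regret is attainable if and only if $k=\Omega(T)$. For fixed $k$, the minimax simple regret is $\Theta((\ln T)^{-2\nu/(2\nu+d)})$ when $d\le 2\nu$, and

$$\Big(\frac d{2\nu}-1+o(1)\Big)\frac{\ln\ln T}{\sqrt{2\ln T}}$$

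when $d>2\nu$. In the second regime, no critic improves on non-adaptive search by more than a constant factor in worst-case regret. Dropping the worst outcomes from the context multiplies the leading constant by exactly $\max\{1,\nu/2\}$.

## 1 Introduction

### 1.1 Self-improving AI with a Short Context

A self-improving AI system proposes a solution, pays for a noisy evaluation, and learns from the result. When an evaluation is a survey or a field test, the number of evaluations dominates the cost. Kang and Yoganarasimhan (2025) design TextBO for this setting. They prove that Best-of-N selection among local edits asymptotically follows the gradient of an upper confidence bound (UCB) implicit in a critic model. From this they conclude that TextBO inherits the regret guarantees of UCB Bayesian optimization (BO).

The conclusion requires the critic to learn from evaluations as a Bayesian surrogate does. Their general framework allows the critic to read the whole history, but their implementation keeps the context short. Scores reach it through two channels: a *meta-reflection* on the five best and five worst outcomes, and an *acceptance rule* that keeps a prompt only if it beats the stored score of its trajectory. Other optimizers make similar choices. For example, OPRO shows its highest-scoring prompts (Yang et al., 2024).

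### 1.2 Research Agenda and Challenges

We ask how far the evaluation efficiency of this design can be improved. We leave the two channels in place and allow everything else to change, including the critic, the number of candidates, the number of gradient steps, and the memory.

**Challenges.** Counting the displayed scores does not answer the question. An extreme score is more informative than a typical one, and the time spent waiting for it is informative too. The censoring is also endogenous, since each new entry makes the next one harder to obtain. Finally, the two ends of the ranking interfere: a search for high scores produces low scores as well.

### 1.3 Lower Bounds, Algorithms, and Implications

**Theory.** We use the Matérn class on which the cited BO guarantees are stated, with unit Gaussian noise. Put $L=\ln(eT/k)$ and $\kappa=d/(2\nu)-1$. Theorem 1 shows a transition at $k=L^\kappa$. Above it, the $T$ evaluations are worth $kL^2$ fully observed ones, up to constants. Below it, the minimax simple regret is

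$$\frac{\ln(L^\kappa/k)+O(\ln\ln L)}{\sqrt{2L}}.$$

**Algorithms.** The matching algorithms estimate the objective from the waiting times between entries into the context. When $k<L^\kappa$ and $\nu>2$, they use the worst outcomes to find depressions that may conceal a narrow peak.

### 1.4 Contributions

We make three contributions within this model. First, we show that no critic can give TextBO's implemented feedback a polynomial rate of simple regret. Second, we give lower and upper bounds for every context size, with the exact leading constant when $k$ is fixed and $d>2\nu$. Third, in that regime we determine the value of showing bad outcomes. A separate example shows that with scores in $[0,1]$, worst-case regret need not vanish at all.

## 2 Related Literature

Our work connects three streams of research.

The first concerns regret with full feedback. Srinivas et al. (2012) analyze GP-UCB. Scarlett et al. (2017) prove the lower bound $\Omega(T^{-\nu/(2\nu+d)})$ for simple regret on the Matérn class, and Paquier et al. (2026) give sharp bounds for Hölder classes. We borrow the hidden-bump method from this literature. Our bound reduces to that of Scarlett et al. at $k=T$, and is only inverse polylogarithmic in $T$ for fixed $k$.

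The second concerns elitist search. Doerr and Lengler (2017) introduce black-box complexity for algorithms that retain only their best points, on noiseless discrete problems. Arnold and Beyer (2002) analyze the inflation of a stored noisy score in an evolution strategy. For language-model search, Li (2026) relates noisy selection to exponential tilting and studies stored scores empirically, without obtaining a growth law. Fackeldey and Schütte (2026) and Ren et al. (2026) obtain guarantees under noise by pooling repeated evaluations, which our feedback does not permit. We know of no earlier minimax rate for smooth optimization from the best and worst noisy scores.

The third concerns records and censoring. The logarithmic frequency of records is classical (Rényi, 1962), and Hofmann and Nagaraja (2003) study their Fisher information for an i.i.d. sequence. Abernethy et al. (2016) study bandits censored at externally supplied thresholds. Here the optimizer chooses the sampling distribution, and its own scores set the thresholds.

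Our algorithms combine known devices: inverse sampling (Haldane, 1945), flat-histogram reweighting (Berg and Neuhaus, 1992), median elimination (Even-Dar et al., 2006), adaptive dyadic approximation (Birman and Solomyak, 1967), and the proximal map (Moreau, 1965).

## 3 Problem Definition

We identify a prompt with its embedding $x\in D=[0,1]^d$.

**Assumption 1 (Objective).** The objective $f$ belongs to $\mathcal F$, the ball of radius $B$ in the reproducing kernel Hilbert space (RKHS) of a unit-variance Matérn kernel of smoothness $\nu>0$. In particular, $|f|\le B$.

**Assumption 2 (Noise).** Evaluation $t\in\{1,\dots,T\}$ at $x_t$ produces the score $y_t=f(x_t)+\xi_t$, where the $\xi_t$ are independent standard normal variables.

Any other fixed noise variance reduces to this case by rescaling. Constants $c,C>0$ may change between occurrences, and depend only on $d,\nu,B$ and the kernel's length scale.

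Fix $1\le J\le k\le T$. Evaluation $t$ belongs to trajectory $t \bmod J$. Let $u_t$ be the smaller of the $k$-th largest earlier score and the largest earlier score in the same trajectory. Let $l_t$ be the $k$-th smallest earlier score. If a required score does not yet exist, set $u_t=-\infty$ or $l_t=+\infty$, respectively.

**Definition 1 (Feedback).** Under *two-sided feedback*, $y_t$ is shown if $y_t>u_t$ or $y_t<l_t$. Otherwise a blank is shown. *One-sided feedback* is the same rule with $l_t=-\infty$. An *optimizer* is any randomized rule that chooses each query, and a final recommendation $\hat x\in D$, from its earlier queries and everything shown so far.

The thresholds are functions of the scores already shown, so the optimizer knows them.

**TextBO as a special case.** Fix any critic, generator, and initial prompts. An outcome among the five best or worst at the end of an iteration was already among them on arrival. A prompt is accepted exactly when its score is a record for its trajectory, and the reported prompt is chosen from accepted scores. Hence the implementation in §§6–7 of Kang and Yoganarasimhan (2025) is an optimizer with two-sided feedback and $k=J=5$. This holds for any number of candidates and gradient steps.

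**Optimization objective.** We study the minimax simple regret of the recommendation,

$$\inf_{\text{optimizers}}\ \sup_{f\in\mathcal F}\ \mathbb E\big[\max_D f-f(\hat x)\big].$$

We denote it by $\mathcal R^\pm$ for two-sided feedback and by $\mathcal R^+$ for one-sided feedback. Since information can be discarded, $\mathcal R^\pm\le\mathcal R^+$. Cumulative regret is $\mathbb E\sum_t(\max_D f-f(x_t))$.

## 4 Our Approach: Recasting Reflection as a Budget of Probes

Write $\phi$ for the standard normal density and $\bar\Phi$ for its upper tail. Put

$$L=\ln(eT/k),\qquad z=\sqrt{2L},\qquad \kappa=\frac d{2\nu}-1,\qquad \Delta_*=(kL^2)^{-\nu/(2\nu+d)}.$$

The scarce resource is entry into the context. The following operation spends it one entry at a time.

**Definition 2 (Probe).** A *top probe at level* $a>0$ sets

$$\tau=\max\{B+a,\ k\text{-th largest score so far}\}.$$

It evaluates independent draws from a chosen distribution $p$ on a finite set until a score exceeds $\tau$. It returns the number $W$ of evaluations and the last point $X$. A *bottom probe* does the same with all scores negated. A *phase* is a sequence of probes on one side at one level.

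The last score of a top probe is always shown, so top probes are available under both kinds of feedback. Bottom probes require two-sided feedback. Given the past, a top probe has

$$W\sim\mathrm{Geometric}(q),\qquad q=\sum_xp(x)\bar\Phi(\tau-f(x)),\qquad \Pr(X=x)=\frac{p(x)\bar\Phi(\tau-f(x))}{q}.\tag{1}$$

We use probes in two ways.

- **Measuring.** Make $m$ probes with $p$ concentrated at $x$. Estimate $f(x)$ by the $\theta\in[-B,B]$ minimizing $\big|\ln\big(\frac1m\sum_iW_i\bar\Phi(\tau_i-\theta)\big)\big|$.
- **Locating.** Given a finite set $G$ and a guess $P:G\to[-B,B]$, make one probe with $p(x)\propto1/\bar\Phi(\tau-P(x))$. The returned point tends to have a large residual $f-P$.

## 5 Minimax Regret and Theory

### 5.1 Intuitive Explanation

This subsection is heuristic. On a flat objective, about $kL$ scores are ever shown, typically at heights of order $z$. Raising $f(x)$ by $\Delta$ multiplies the entry rate of $x$ by up to about $e^{z\Delta}$.

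If $z\Delta$ is small, each entry acts as one observation with standard deviation about $1/z$. The total information is then about $kL^2$, which gives the rate $\Delta_*$.

A bump of height $\Delta$ can hide in about $\Delta^{-d/\nu}$ places. When there are more places than entries, the bump must attract an entry by its own strength. This requires $kL\,e^{z\Delta}\gtrsim\Delta^{-d/\nu}$, which gives $z\Delta\approx\ln(L^\kappa/k)$.

When $\nu>2$, a peak can be made narrower by surrounding it with a depression. Low scores expose the depression, while high scores do not.

### 5.2 Rigorous Derivation

The lower bounds rest on one estimate. Let $w_t=\max\{0,\min\{u_t,-l_t\}\}$, so that every shown score satisfies $|y_t|\ge w_t$.

**Lemma 1 (Budget on a flat objective).** Let $f\equiv0$. Under either feedback, the expected number of shown scores is at most $3kL$. For $0\le\Delta\le1$ and $j\in\{0,2\}$,

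$$\mathbb E\sum_{t=1}^T(1+w_t)^je^{\Delta w_t}\bar\Phi(w_t)\le CkL^{1+j/2}e^{\Delta z}.$$

**Theorem 1 (Minimax regret).** Under Assumptions 1–2, let $1\le J\le k\le T$.

(i) Always $\mathcal R^+\ge\mathcal R^\pm\ge c\min\{\Delta_*,L^{-1/2}\}$.

(ii) If $k\ge L^\kappa$, equivalently $\Delta_*\le L^{-1/2}$, then $c\Delta_*\le\mathcal R^\pm\le\mathcal R^+\le C\Delta_*$.

(iii) If $k<L^\kappa$, then as $T\to\infty$, uniformly in $k$ and $J$,

$$\mathcal R^\pm=\frac{\ln(L^\kappa/k)+O(\ln\ln L)}{\sqrt{2L}},\qquad
\mathcal R^+=\frac{\max\{1,\nu/2\}\ln(L^\kappa/k)+O(\ln\ln L)}{\sqrt{2L}}.$$

All proofs are in Appendix B. The next three corollaries hold under the same assumptions.

**Corollary 1 (Required context).** Under either feedback, the minimax simple regret is $O(T^{-\nu/(2\nu+d)})$ if and only if $k=\Omega(T)$.

**Corollary 2 (Fixed context).** Fix $k$. If $d\le2\nu$, both regrets are $\Theta((\ln T)^{-2\nu/(2\nu+d)})$. If $d>2\nu$,

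$$\mathcal R^\pm\sim\Big(\frac d{2\nu}-1\Big)\frac{\ln\ln T}{\sqrt{2\ln T}},\qquad \frac{\mathcal R^+}{\mathcal R^\pm}\to\max\Big\{1,\frac\nu2\Big\}.$$

The same statements hold for minimax cumulative regret divided by $T$.

**Corollary 3 (Value of the critic).** Fix $k$ and let $d>2\nu$. There is a predetermined list of queries such that recommending the query with the highest single score has worst-case simple regret at most

$$\Big(\frac d{d-2\nu}+o(1)\Big)\mathcal R^+.$$

For example, take $\nu=3/2$ and $d=300$. Asymptotically, the best possible critic reduces the worst-case regret of this non-adaptive search by at most one percent.

Kang and Yoganarasimhan also formulate scores as averages of rewards in $[0,1]$. Boundedness alone gives no guarantee.

**Proposition 1 (Bounded scores).** Fix $J\le k$ and $m\ge1$. Replace Assumption 2 as follows. Each score averages $m$ independent rewards. A reward is uniform on $[0,1]$ with probability $1/2$, and otherwise equals $\frac12+2f(x)$. Its mean is thus $\frac12+f(x)$. Under either feedback, the minimax simple regret over $\{f\in\mathcal F:|f|\le1/8\}$ is bounded below by a positive constant independent of $T$.

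## 6 Matching Algorithms

Each algorithm stops with an arbitrary recommendation if it exhausts its $T$ evaluations. Every cube $Q\subset D$ carries $n_0$ interpolation nodes with Lebesgue constant $\Lambda$. Both are constants, defined in Appendix A.

**Halving with parameter $m_0$.** In round $r=0,1,\dots$, estimate the value of every remaining item afresh, using $\lceil m_0(3/2)^r\rceil$ probes per measurement. Keep the better half, rounded up. Stop when one item remains.

### 6.1 Algorithm 1: The Case $k\ge L^\kappa$

Use one phase of top probes at level $a=\sqrt L/4$. Put $m_0=\lceil1/(L\Delta_*^2)\rceil$ and $b=\lfloor c_2\Delta_*^{-1/\nu}\rfloor$, where $c_2$ is a small constant.

1. Divide $D$ into $b^d$ equal cubes.
2. Select a cube by halving. To estimate a cube's value, measure its nodes and maximize the interpolating polynomial over the cube.
3. Measure the selected cube's nodes again with $m_0$ probes each. Recommend a maximizer of the interpolant on that cube.

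### 6.2 Algorithm 2: The Case $k<L^\kappa$

Put $\ell=\ln L$ and $n=\lfloor kL/\ell^3\rfloor$. Use at most $R=\lceil C_R\ell\rceil$ phases of at most $n$ probes each, where $C_R$ is a large constant. Phase $r$ has level $a_r$, with

$$a_1=z(1-1/\ell),\qquad a_{r+1}=a_r+2B+1+\frac{2n}{ka_1}.$$

Put $\delta=2(d+\kappa+3)\ell/a_1$.

**Step 1: Fitting.** This step produces a function $g\in\mathcal F$ and a curvature bound $K$. Each measurement uses one probe.

*(a) If $\nu\le2$,* take $g=0$ and $K=Cz^{2/\nu-1}\ell$.

*(b) If $\nu>2$ and feedback is one-sided,* divide $D$ into $b^d$ equal cubes, where $b=\lfloor(n/n_0)^{1/d}\rfloor$. Measure all nodes. Choose $g\in\mathcal F$ within $\delta$ of every measurement. Put $S=C(b^{-\nu}+\delta)$.

*(c) If $\nu>2$ and feedback is two-sided,* grow a dyadic tree from $D$, using two phases for each depth. For a cube $Q$, let $G_Q$ be its regular grid with $\lceil L\rceil+1$ points per side.

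- In the top phase, measure the nodes of each current cube $Q$. Let $P_Q$ be the interpolant, clipped to $[-B,B]$. Locate a point $X_Q^+\in G_Q$ with guess $P_Q$, and measure it.
- In the bottom phase, locate and measure $X_Q^-\in G_Q$ in the same way, with signs reversed.
- Split $Q$ if either measurement differs from the value of $P_Q$ at that point by more than $(2\Lambda+2)\delta$.

Choose $g\in\mathcal F$ within $4(2\Lambda+3)\delta$ of $P_Q$ on $G_Q$ for every leaf $Q$. Put $S=C\delta$.

In (b) and (c), put $K=CS^{1-2/\nu}$. If no admissible $g$ exists, or the tree would use more than $n$ probes or $R-1$ phases, end this step with $g=0$.

**Step 2: Candidate generation.** For every $v\in(zK)^{-1/2}\mathbb Z^d\cap[-1,2]^d$, form a candidate

$$x_v\in\arg\max_{x\in D}\{g(x)-K|x-v|^2\}.$$

Let $M$ be the number of candidates. This step uses no evaluations.

**Step 3: Selection.** Put $n'=\lfloor n/17\rfloor$. Divide the candidates into at most $n'$ groups of size at most $\lceil M/n'\rceil$. In one top phase, locate a finalist in each group with guess $P=0$, and select among the finalists by halving with $m_0=1$. Recommend the winner.

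## 7 Conclusion

With Matérn objectives and Gaussian noise, reflection on a fixed number of best and worst outcomes limits every optimizer to inverse polylogarithmic simple regret. This does not contradict the gradient theorem of Kang and Yoganarasimhan (2025), which concerns the critic's internal beliefs. It shows that, under their implemented feedback, those beliefs cannot support the regret rates of BO.

The results are worst-case statements at a fixed noise level, and they do not predict performance over a few dozen evaluations. The upper bounds use purpose-built optimizers with memory and unrestricted proposals. We do not claim that a language model attains them.

The obstruction lies in the feedback design. Showing each new score once to an optimizer with memory gives the case $k=T$ and restores the full rate.

## Appendix A: Gaussian Tails and the Matérn Class

**Gaussian tails.** The hazard rate $\lambda=\phi/\bar\Phi=-(\ln\bar\Phi)'$ is increasing, and

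$$v\le\lambda(v)\le v+1\qquad(v\ge0).\tag{A1}$$

In particular, $\bar\Phi(v+t)\le e^{-vt}\bar\Phi(v)$ and $ce^{-v^2}\le\bar\Phi(v)\le e^{-v^2/2}$ for $v,t\ge0$.

**Sobolev description.** Put $s=\nu+d/2$. The Matérn RKHS consists of the restrictions to $D$ of functions in $H^s(\mathbb R^d)$. Its norm $\|\cdot\|$ is equivalent to the smallest $H^s$ norm of an extension (Wendland, 2005, Chapter 10).

**Local approximation.** We use the Bramble–Hilbert lemma, including fractional orders (Dupont and Scott, 1980), combined with Sobolev embedding and scaling. For every cube $Q\subset D$ of side $h$, there is a polynomial $P$ of degree less than $s$ with

$$\sup_Q|\partial^\alpha(f-P)|\le Ch^{\nu-|\alpha|}|f|_{s,Q}\qquad(|\alpha|<\nu).\tag{A2}$$

Here $|\cdot|_{s,Q}$ is the Sobolev–Slobodeckij seminorm. For cubes with disjoint interiors, $\sum_Q|f|_{s,Q}^2\le C\|f\|^2$.

Let $E(Q)$ be the best uniform error in approximating $f$ on $Q$ by these polynomials. Fix $n_0$ unisolvent nodes inside the unit cube, with Lebesgue constant $\Lambda$, and rescale them to each $Q$. The interpolant satisfies

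$$\sup_Q|f-I_Qf|\le(1+\Lambda)E(Q)\le Ch^\nu\|f\|.\tag{A3}$$

**Curvature when $\nu>2$.** If $\|\eta\|\le2B$ and $\sup_D|\eta|\le S\le1$, then

$$|\nabla\eta|,\ \|\nabla^2\eta\|_{\mathrm{op}}\le CS^{1-2/\nu}\quad\text{on }D.\tag{A4}$$

To see this, apply (A2) on a cube of side $h=S^{1/\nu}$ containing the given point. The polynomial is bounded by $CS$. By equivalence of norms on polynomials, its derivatives of order $j$ are bounded by $CSh^{-j}$. For $j\le2$, (A2) gives the same bound for the remainder. Without any condition on $S$, Sobolev embedding bounds both derivatives by $C$.

**Curvature when $\nu\le2$.** For large $L$, every $f\in\mathcal F$ splits as $f=\eta_1+\eta_2$ with

$$|\eta_2|\le C/z,\qquad |\nabla\eta_1|,\ \|\nabla^2\eta_1\|_{\mathrm{op}}\le Cz^{2/\nu-1}\ln L.\tag{A5}$$

Let $\eta_1$ retain the frequencies $|\omega|\le z^{1/\nu}$ of a minimal extension. By Cauchy–Schwarz, $|\eta_2|^2\le C\int_{|\omega|>z^{1/\nu}}(1+|\omega|^2)^{-s}d\omega$. Likewise, the squared derivatives are at most $C\int_{|\omega|\le z^{1/\nu}}(1+|\omega|^2)^{2-s}d\omega$. Evaluating the integrals gives (A5).

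## Appendix B: Proofs

### B.1 Auxiliary Lemmas

**Proof of Lemma 1.** The scores are i.i.d. regardless of the queries. By exchangeability, score $t$ is shown with probability at most

$$2\min\{1,k/t\}+1/\lceil t/J\rceil\le3\min\{1,k/t\}.$$

These bounds sum to at most $3kL$. The conditional probability of being shown is at least $\bar\Phi(w_t)$, so $\mathbb E\sum_t\bar\Phi(w_t)\le3kL$.

The terms with $w_t\le z$ therefore contribute at most $3kL(1+z)^je^{\Delta z}$. If $w_t=z+v$ with $v>0$, the term is at most

$$(1+z)^je^{\Delta z-z^2/2}(1+v)^je^{v-v^2/2}\le C(1+z)^je^{\Delta z}\,k/T.$$

Summing over $t$ finishes the proof. ∎

Lemmas 2–4 hold conditionally on the past. By symmetry they also hold for bottom probes.

**Lemma 2 (Cost of a phase).** Suppose all earlier scores are at most $B+a$. With probability at least $1-3/n$, a phase of at most $n$ top probes at level $a$ uses at most

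$$\frac{2n}{\bar\Phi\big(2B+a+2n/(ka)\big)}$$

evaluations.

*Proof.* Pad the phase to exactly $n$ probes. Let $U$ be the sum of $(y-B-a)_+$ over the $k$ largest scores. Initially $U=0$, and always $\tau\le B+a+U/k$. A score at most $\tau$ leaves $U$ unchanged. The last score $y$ of probe $i$ increases $U$ by $O_i=y-\tau_i$.

Since $\tau_i-f(X_i)\ge a$, (A1) gives the conditional bound $\Pr(O_i>t)\le e^{-at}$. So $O_i$ has conditional mean at most $1/a$ and conditional variance at most $2/a^2$. Chebyshev's inequality for the centered martingale gives $\Pr(\sum O_i>2n/a)\le2/n$.

By (1), $q_iW_i$ has conditional mean $1$ and conditional variance at most $1$. Hence $\Pr(\sum q_iW_i>2n)\le1/n$. Outside the two exceptional events, every $q_i\ge\bar\Phi(\tau_i+B)\ge\bar\Phi(2B+a+2n/(ka))$, and the bound on $\sum W_i$ follows. ∎

**Lemma 3 (Measuring).** A measurement with $m$ probes at level $a$ has expected absolute error at most $5/(a\sqrt m)$. For $m=1$, the error exceeds $t$ with probability at most $2e^{-at}$.

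*Proof.* Put $V_i=W_i\bar\Phi(\tau_i-f(x))$, and let $\bar V$ be their average. The function $\theta\mapsto\ln\big(\frac1m\sum W_i\bar\Phi(\tau_i-\theta)\big)$ has derivative at least $a$ on $[-B,B]$. Its value at the estimate lies between $0$ and its value $\ln\bar V$ at $f(x)$. So the error is at most $|\ln\bar V|/a$.

Conditionally, $V_i$ has mean $1$, variance at most $1$, and $\Pr(V_i\le v)\le v$. Together with Markov's inequality, this gives the claim for $m=1$.

In general, $\operatorname{Var}\bar V\le1/m$. On $\{\bar V\ge1/2\}$ we have $|\ln\bar V|\le2|\bar V-1|$, which contributes at most $2/\sqrt m$ to the expectation. The complementary event has probability at most $4/m$. Convexity and the bound $\Pr(V_i\le v)\le v$ give $\mathbb E(-\ln\bar V)_+^2\le2$. By Cauchy–Schwarz, that event contributes at most $\sqrt{8/m}$. ∎

**Lemma 4 (Locating).** Consider a locating probe on $G$ at level $a$.

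(a) If $P=0$, then $\mathbb E[\max_Gf-f(X)]\le(\ln|G|+1)/a$.

(b) If $a\ge2B+1$ and $S'=\max_G(f-P)>0$, then $\Pr\big((f-P)(X)\le S'/4\big)\le|G|e^{-aS'/2}$.

*Proof.* By (1), the probability of $x$ is proportional to

$$\exp\int_{P(x)}^{f(x)}\lambda(\tau-v)\,dv.$$

With $a'=\tau-B\ge a$, the integrand lies in $[a',a'+2B+1]$.

For (a), a point with gap at least $t$ has at most $e^{-at}$ times the weight of the best point. Integrate the tail bound $\min\{1,|G|e^{-at}\}$.

For (b), the integrand lies in $[a',2a']$. The best point has weight at least $e^{a'S'}$. Each point with residual at most $S'/4$ has weight at most $e^{a'S'/2}$. ∎

**Lemma 5 (Halving).** Suppose each of $M$ items has a fixed value. Suppose that for every $m$, this value can be estimated using $n_1m$ probes with conditional expected absolute error at most $\epsilon/\sqrt m$. Then halving uses at most $16n_1Mm_0$ probes, and its expected loss relative to the best item is at most $17\epsilon/\sqrt{m_0}$.

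*Proof.* Round $r$ has at most $2M2^{-r}$ items and uses at most $2n_1m_0(3/2)^r$ probes for each. Summing over $r$ gives the cost.

If the best remaining item is dropped, the best remaining value falls by at most that item's absolute error plus the smallest absolute error among survivors. The latter is at most twice the average absolute error in the round. So round $r$ loses at most $3\epsilon(2/3)^{r/2}/\sqrt{m_0}$ in expectation. Sum over $r$. ∎

**Lemma 6 (Candidates).** Let $K\ge1/z$. Suppose $f-g=\eta_1+\eta_2$ on $D$, where $|\eta_2|\le C/z$ and $|\nabla\eta_1|,\|\nabla^2\eta_1\|_{\mathrm{op}}\le K$. Then Step 2 produces at most $4^d(zK)^{d/2}$ candidates, one of which has regret at most $C/z$.

*Proof.* The count follows from the grid spacing $(zK)^{-1/2}\le1$. Let $x^*$ maximize $f$, and put

$$v^*=x^*+\frac{\nabla\eta_1(x^*)}{2K}\in[-\tfrac12,\tfrac32]^d.$$

Some grid point $v$ satisfies $|v-v^*|^2\le d/(4zK)$. The function $\psi(x)=\eta_1(x)+K|x-v|^2$ is $K$-strongly convex on $D$, and $\nabla\psi(x^*)=2K(v^*-v)$. Therefore

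$$\psi(x_v)-\psi(x^*)\ge-\frac{|\nabla\psi(x^*)|^2}{2K}\ge-\frac d{2z}.$$

Finally, $f=(g-K|\cdot-v|^2)+\psi+\eta_2$, and $x_v$ maximizes the first term. ∎

### B.2 Proof of Theorem 1: Lower Bounds

**The hard family.** Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in the open unit ball, with $\chi(0)=1$. For $0<h,\Delta\le1$ and $H\ge0$, put

$$f_\zeta(x)=\chi\Big(\frac{x-\zeta}h\Big)\Big(\Delta-H\frac{|x-\zeta|^2}{h^2}\Big),$$

with $\zeta$ uniform on $D$. Sobolev scaling gives a constant $c_1>0$ such that $f_\zeta\in\mathcal F$ whenever $\max\{\Delta,H\}\le c_1h^\nu$.

The maximum of $f_\zeta$ is $\Delta$. The function is nonpositive outside the ball of radius $\rho$ about $\zeta$, where $\rho=h$ if $H\le\Delta$ and $\rho=h\sqrt{\Delta/H}$ otherwise.

Fix an optimizer, and call its run on $f\equiv0$ the *null run*. The null run is independent of $\zeta$. So each of its points lies within distance $r$ of $\zeta$ with conditional probability at most $(2r)^d$.

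**Part (i).** Take $H=0$. Consider a step with $w_t=w$ and $f_\zeta(x_t)=\theta\in[0,\Delta]$. The actual feedback is almost surely a function of the feedback that shows $y_t$ exactly when $|y_t|>w$. By data processing, the Kullback–Leibler divergence of this step, with the null law first, is at most

$$\theta^2\bar\Phi(w)+p_0\ln(p_0/p_\theta),\qquad p_\theta=\Pr(|\theta+\xi|\le w).$$

The term linear in the score has vanished by symmetry. The second term is zero if $w=0$. Otherwise,

$$p_\theta=e^{-\theta^2/2}\int_{-w}^w\cosh(\theta y)\phi(y)\,dy\ge e^{-1/2}p_0,$$

and $p_\theta\le p_0$, so the second term is at most $e^{1/2}(p_0-p_\theta)$. Since $\bar\Phi''(v)=v\phi(v)$, (A1) gives

$$p_0-p_\theta=\bar\Phi(w-\theta)+\bar\Phi(w+\theta)-2\bar\Phi(w)\le\theta^2(1+w)^2e^{\theta w}\bar\Phi(w).$$

Apply the chain rule, average over $\zeta$, and use Lemma 1 with $j=2$. The average divergence between the two complete runs is at most

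$$Ch^d\Delta^2kL^2e^{\Delta z}.$$

Choose $\Delta=c_3\min\{\Delta_*,L^{-1/2}\}$ and $h=(\Delta/c_1)^{1/\nu}$, with $c_3\le1$ small. Then $\Delta z\le\sqrt2$, and the average divergence is at most $Cc_3^{2+d/\nu}$. By Pinsker's and Jensen's inequalities, the run on $f_\zeta$ satisfies

$$\Pr(|\hat x-\zeta|<h)\le(2h)^d+Cc_3^{1+d/(2\nu)}\le\tfrac12.$$

The average regret is at least $\Delta/2$. This proves (i) and the lower bound in (ii).

**A coupling bound.** Suppose that $H=0$ or that feedback is one-sided. Run the optimizer on $0$ and on $f_\zeta$ with the same noise and internal randomness. At the first step where the feedback differs, the query and thresholds still agree. One of two things must then happen.

- The null score is shown, and $|x_t-\zeta|<h$.
- The null score is hidden and the other score is shown. Then $f_\zeta(x_t)>0$, either because $f_\zeta\ge0$ or because lowering a score cannot reveal it under one-sided feedback. Hence $|x_t-\zeta|<\rho$ and $|\xi_t|\ge w_t-\Delta$.

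By (A1), the event $|\xi_t|\ge w_t-\Delta$ has conditional probability at most $2\bar\Phi(w_t-\Delta)\le2e^{\Delta(w_t+1)}\bar\Phi(w_t)$. Sum both possibilities over the null run using Lemma 1. Add the probability $(2h)^d$ that the null recommendation is within $h$ of $\zeta$. The average regret is then at least

$$\Delta\big[1-CkL(h^d+\rho^de^{\Delta z})\big].\tag{B1}$$

**Part (iii).** Put $A=L^\kappa/k>1$ and $\ell=\ln L$. In this regime $L\sim\ln T$, uniformly in $k$. In both constructions below, $z\Delta=O(\ell)$ whenever $\Delta>0$. If the prescribed $\Delta$ is nonpositive, the claimed lower bound is trivial.

For two-sided feedback, take

$$H=0,\qquad z\Delta=\ln A-(d/\nu+1)\ln\ell,\qquad h=(\Delta/c_1)^{1/\nu}.$$

Then $kLh^d\le C\ell^{d/\nu}/A$, so $kLh^de^{\Delta z}\le C/\ell$. By (B1),

$$z\mathcal R^\pm\ge z\Delta(1-C/\ell)\ge\ln A-O(\ln\ell).$$

Since $\mathcal R^+\ge\mathcal R^\pm$, this also covers one-sided feedback when $\nu\le2$.

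For one-sided feedback with $\nu>2$, take

$$h=(kL\ell)^{-1/d},\qquad H=c_1h^\nu,\qquad z\Delta=\frac\nu2\ln A-\Big(\frac{d+\nu}2+1\Big)\ln\ell.$$

Then $zH=\sqrt2c_1(A/\ell)^{\nu/d}$. For large $T$,

$$(\Delta/H)^{d/2}e^{\Delta z}\le C\ell^{d/2}(\ell/A)^{\nu/2}A^{\nu/2}\ell^{-(d+\nu)/2-1}=C/\ell\le1.$$

In particular $\Delta\le H$, so $f_\zeta\in\mathcal F$. Also $\rho^de^{\Delta z}\le h^d=1/(kL\ell)$. Now (B1) gives $z\mathcal R^+\ge\frac\nu2\ln A-O(\ln\ell)$. ∎

### B.3 Proof of Theorem 1: Upper Bounds

We analyze each algorithm without its evaluation limit. Enforcing the limit adds at most $2B$ times the probability of exceeding it.

**Part (ii).** We may assume that $\Delta_*$ is smaller than a suitable constant, since regret never exceeds $2B$. Then $kL\ge(kL^2)^{1/2}$ is large and $b\ge1$.

Put $n=\lfloor c_0kL\rfloor$ with $c_0\le1/32$, so that $a+2n/(ka)\le\sqrt L/2$. By Lemma 2, if $c_0$ is small, $n$ probes use at most

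$$\frac{2n}{\bar\Phi(2B+\sqrt L/2)}\le Cc_0kLe^{L/2}\le Cc_0ke^L\le T$$

evaluations, except with probability $3/n\le C\Delta_*$.

Since $L\Delta_*^2\le1$, we have $m_0\le2/(L\Delta_*^2)$. By Lemma 5, Algorithm 1 uses at most

$$17n_0b^dm_0\le34n_0c_2^dkL\le n$$

probes, provided $c_2$ is small.

Give cube $Q$ the value $\max_QI_Qf$. By (A3), this is within $Cb^{-\nu}$ of $\max_Qf$. By Lemma 3, measuring each node with $m$ probes estimates $I_Qf$ with expected uniform error at most $5\Lambda n_0/(a\sqrt m)$. Apply Lemma 5, and apply the same error bound to the final measurement. The expected regret is at most

$$C\Big(b^{-\nu}+\frac1{a\sqrt{m_0}}\Big)\le C\Delta_*.$$

**Part (iii).** Throughout, $T$ is large. We check the budget, the fit, and the selection of Algorithm 2.

*Budget.* We have $a_{R+1}-a_1=O(\ell+z/\ell^2)$. So all levels lie in $[\sqrt L,z]$ and exceed $2B+1$. Put

$$N_r=\frac{2n}{\bar\Phi(a_{r+1}-1)},$$

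which increases with $r$. By (A1), the probability that one of the first $\lfloor rN_r\rfloor$ noise variables exceeds $a_{r+1}$ in absolute value is at most

$$2rN_r\bar\Phi(a_{r+1})\le4Rne^{-\sqrt L}.$$

If none does, and each phase $i\le r$ used at most $N_i$ evaluations, then all scores so far have absolute value at most $B+a_{r+1}$. Lemma 2 then applies to phase $r+1$, on either side. It applies to the first phase trivially. By induction, every phase $r$ uses at most $N_r$ evaluations, except with probability

$$R\big(3/n+4Rne^{-\sqrt L}\big)=O(\ell^4/L)=o(1/z).$$

Here we used $n\le L^{\kappa+1}$. Since $\bar\Phi(z)\ge ck/(zT)$, the total number of evaluations is at most

$$RN_R\le\frac{2Rne^{-\sqrt L}}{\bar\Phi(z)}\le CRLz\,e^{-\sqrt L}\,T\le T.$$

*Fit.* Call Step 1 *good* if two conditions hold. First, every measurement has error at most $\delta$. Second, every locating probe whose maximal residual $S'$ is at least $\delta$ returns a point with residual above $S'/4$. Step 1 uses at most $L^{\kappa+1}$ probes, and $|G_Q|\le(L+2)^d$. By Lemmas 3 and 4(b) and the choice of $\delta$, it is good with probability $1-O(L^{-2})$. Assume that it is good.

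In case (b), $f$ itself is an admissible choice of $g$. The chosen $g$ differs from $f$ by at most $2\delta$ at each node. Applying (A3) to $f-g$ gives $\sup|f-g|\le Cb^{-\nu}+2\Lambda\delta\le S$. Since $k<L^\kappa$ implies $L^{-1/2}\le(kL)^{-\nu/d}$,

$$S\le(kL)^{-\nu/d}\ell^{O(1)}.$$

In case (c), each examined cube satisfies $\sup_Q|f-P_Q|\le(1+\Lambda)E(Q)+\Lambda\delta$. So a cube with $E(Q)\le\delta$ is not split. By (A2), the number of dyadic cubes of side $h$ with $E(Q)>\delta$ is at most

$$\min\{h^{-d},\ Ch^{2\nu}/\delta^2\}.$$

Hence the depth is $O(\ell)$. Summing over dyadic $h$, the tree has at most $C\delta^{-2d/(2\nu+d)}\le CL^{d/(2\nu+d)}$ cubes. Each uses $n_0+4$ probes, so the total is $o(n)$. Neither cutoff is reached if $C_R$ is large.

At a leaf, the true residuals at $X_Q^\pm$ are at most $(2\Lambda+3)\delta$ in absolute value. The second condition of goodness, applied on both sides, gives $|f-P_Q|\le4(2\Lambda+3)\delta$ on $G_Q$. So $f$ is an admissible choice of $g$, and the chosen $g$ is within $C\delta$ of $f$ on these grids. Both functions are $C$-Lipschitz, and the grid spacing is at most $1/L$. Therefore

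$$\sup|f-g|\le S=O(\ell/z).$$

In both (b) and (c), $1/z\le S\le1$, so $K\ge1/z$.

*Selection.* Lemma 6 applies, by (A5) in case (a) and by (A4) in cases (b) and (c). Some candidate has regret at most $C/z$. The bound $M\le4^d(zK)^{d/2}$ gives

$$M\le\begin{cases}L^{d/(2\nu)}\ell^{O(1)}=kL\,A\,\ell^{O(1)}&\text{in cases (a) and (c)},\\[2pt] L^{d/4}(kL)^{1-\nu/2}\ell^{O(1)}=kL\,A^{\nu/2}\ell^{O(1)}&\text{in case (b)}.\end{cases}$$

Step 3 uses at most $17n'\le n$ probes. Condition on Step 1, and apply Lemma 4(a) to the group containing the best candidate. Then condition on the finalists, and apply Lemmas 3 and 5. The expected regret is at most

$$\frac{\ln\lceil M/n'\rceil+C}{a_1}\le\frac{\gamma\ln A+O(\ln\ell)}z,$$

where $\gamma=\nu/2$ in case (b) and $\gamma=1$ otherwise. The last inequality uses $a_1=z(1-1/\ell)$ and $\ln A=O(\ell)$. Cases (a) and (b) use only top probes, so both upper bounds follow. ∎

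### B.4 Proofs of the Corollaries and Proposition 1

**Corollary 1.** If $k=\Omega(T)$, then $L=O(1)$ and Theorem 1(ii) applies for large $T$. Conversely, $L^{-1/2}\ge(\ln eT)^{-1/2}$. So by part (i), the stated rate forces $kL^2=\Omega(T)$. Since $v\ln^2(e/v)\to0$ as $v\to0$, the ratio $k/T$ stays bounded away from zero. ∎

**Corollary 2.** For simple regret, substitute $L\sim\ln T$ in Theorem 1. An optimizer may recommend a uniformly chosen query, so minimax cumulative regret is at least $T$ times minimax simple regret. Conversely, run the matching algorithm with budget $\lceil T/\ln T\rceil$, and then repeat its recommendation. The first stage costs $O(T/\ln T)$, which is negligible. The logarithm of its budget is $(1+o(1))\ln T$, so the second stage has the stated regret. ∎

**Corollary 3.** Use Step 2 with $g=0$. Take $K$ from (A5) if $\nu\le2$, and $K=C$ otherwise. By Lemma 6, the candidates contain a point of regret at most $C/z$, and

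$$\ln M\le\frac{d}{2\min\{\nu,2\}}\,\ell+O(\ln\ell).$$

Evaluate every candidate $m=\lfloor T/M\rfloor$ times. The winner's loss against the best candidate is at most the largest of all $Mm$ noise values minus the largest noise value at the best candidate.

The expected maximum of $m$ standard normal variables is $\sqrt{2\ln m}-(\ln\ln m+O(1))/(2\sqrt{2\ln m})$ (Cramér, 1946, §28.6). Hence the expected regret is at most $(\ln M+O(1))/\sqrt{2\ln T}$. The claim follows from Corollary 2 and the identity

$$\frac d{2\min\{\nu,2\}}=\frac d{d-2\nu}\,\max\{1,\nu/2\}\,\kappa.\qquad∎$$

**Proposition 1.** Couple all runs through the same coins, uniform variables, and internal randomness. Call a score *high* if it exceeds $1-1/(4m)$, and *low* if it is below $1/(4m)$. The non-uniform rewards lie in $[1/4,3/4]$, so a high or low score consists entirely of uniform rewards. The times and values of these scores therefore depend neither on $f$ nor on the queries.

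Let $N$ be the first time by which there have been $k$ high scores, $k$ low scores, and a high score in every trajectory. Then $\mathbb EN$ is finite and depends only on $k,J,m$. After time $N$, the thresholds and the feedback are determined by the high and low scores.

Use the family of §B.2 with $H=0$ and $\Delta=\min\{1/8,c_1h^\nu\}$. Its run agrees with the null run unless one of the first $N$ null queries lies within $h$ of $\zeta$. The average regret is therefore at least $\Delta[1-(2h)^d(\mathbb EN+1)]$. For a small $h$ independent of $T$, this is at least $\Delta/2$. ∎
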